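\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ch}{\operatorname{Ch}}

\title{Variables from Interactions: One Intervention Identifies a Latent Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known mechanisms identify a latent state up to their equivariances. When the mechanisms must be learned as well, existing guarantees rely on noise with special structure, on a parametric form, or on a number of interventions that grows with the number of variables. We prove that none of these is needed. Consider a deterministic, strongly connected system in continuous time, whose variables interact in small groups through unknown generic functions, and which is observed through an arbitrary injective map. We show that \emph{one intervention on one unknown variable} identifies the whole system, in any dimension. Every non-constant encoder that predicts its own future is smooth and locally invertible, so no decoder is required. If its predictor is as modular as possible and it uses the fewest features, then it recovers the interaction structure. It is also forced to recover each variable, up to permutation and elementwise maps, exactly when the groups separate the variables. Without the intervention, identification fails. These results follow from a general principle: in a controllable environment, a change of representation cannot hide a generic interaction. We prove analogous results for arbitrarily correlated noise and for discrete time with a scalar action.
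\end{abstract}

\section{Introduction}

A world model consists of an encoder and a rule that predicts how the encoded state will change. We would like the coordinates of the encoded state to be the variables of the world. Independent samples cannot guarantee this \citep{hyvarinen1999}. Accurate prediction cannot guarantee it either, because any invertible distortion of the state can be compensated by distorting the rule.

\citet{ahuja2021} proposed to remove this ambiguity through knowledge of the \emph{mechanisms} that move the state, in place of the independence assumptions of nonlinear ICA. They showed that known mechanisms identify the encoder up to their shared equivariances. If only a hypothesis class is known, the ambiguity also includes every map that turns the true mechanisms into \emph{imitators} within the class. They computed this set for affine mechanisms, and noted that a flexible class makes imitators easy to construct. This leaves open the question on which the approach depends: can a representation and an unknown, nonparametric mechanism be identified together? They also asked which loss to use, and how to keep the encoder invertible.

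We answer these questions, at the level of identifiability, for mechanisms that are \emph{modular}: sums of terms that each involve a few variables. This is a version of the sparse factor graph prior of \citet{bengio2017}. As an example, take $d\geq 3$ units that all interact in pairs,
\[
\dot z_i=\sum_{j\neq i}u_{ij}(z_i,z_j),\qquad x=g(z).
\]
We observe $x$ as the system runs freely, and again while a constant force pushes one unit. The learner knows neither $g$, nor the functions $u_{ij}$, nor which unit is pushed. It looks for $d$ features of $x$, not all constant, whose dynamics are also pairwise. We prove that for generic $u_{ij}$ every solution recovers all of $z_1,\dots,z_d$, up to order and a reparametrization of each. Here there is no noise, the dependency graph is complete, and $d-1$ of the variables are never intervened on.

Our main result, Theorem~\ref{thm:read}, explains why. Suppose that switching between the available mechanisms makes the state controllable. If a representation depends on the target of a generic interaction, then a single module of its predictor must have access to all the arguments of that interaction. This holds for any encoder and any number of features. From it we deduce that encoders cannot partially collapse, and we determine which variables a most modular model can mix (Theorem~\ref{thm:id}). Section~\ref{sec:one} shows that one intervention almost surely provides the required controllability, and that it cannot be dispensed with.

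Section~\ref{sec:stoch} treats stochastic mechanisms. Section~\ref{sec:existing} compares our results with mechanism sparsity \citep{lachapelle2026} and gives a discrete-time theorem. Section~\ref{sec:related} covers related work, and Section~\ref{sec:disc} states what we have not proved.

\section{Identification from modular mechanisms}

\paragraph{Data generation process}
The state $z$ lies in a product of open intervals $\cZ\subseteq\R^d$. We observe $x=g(z)$, where $g$ is any injective map, with image $\mathcal X$. We write $z_S$ for the coordinates in $S\subseteq[d]$, and $\partial_i$ for both the $i$th coordinate vector and the derivative along it. Smooth means $C^\infty$. There are finitely many environments $e$, and in environment $e$ the state follows
\begin{equation}\label{eq:dgp}
\dot z=m_e(z),\qquad m_e(z)=b_e(z)+\sum_{k\in I_e}u_k(z_{S_k})\,\partial_{i_k}.
\end{equation}
The index $k$ ranges over a finite nonempty set $\bigcup_e I_e$ of \emph{interactions}. Interaction $k$ is a smooth scalar function $u_k$ with arguments $S_k$, where $|S_k|\ge2$, and with target $i_k$. It may be active in one environment or shared by several. Let $\cS$ be the family of sets that are maximal under inclusion among the $S_k$. The \emph{background} $b_e$ collects the parts of the mechanism that need not be generic, such as an applied force. It is any sum of smooth vector-valued functions of the $z_S$, $S\in\cS$. The \emph{interaction graph} has an edge $j\to i_k$ for every $k$ and every $j\in S_k$.

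We observe the trajectories through every state in each environment, and we know which environment produced each trajectory. Nothing else in \eqref{eq:dgp} is known to the learner.

\begin{definition}
\textbf{Solutions.} A model consists of an open set $\tilde\cZ\subseteq\R^D$, an arbitrary function $h:\mathcal X\to\tilde\cZ$ (the encoder), a family $\cT$ of nonempty subsets of $[D]$ (the modules), and mechanisms
\[
\tilde m_e(y)=\sum_{T\in\cT}f_{e,T}(y_T),
\]
where the $f_{e,T}$ are smooth and $\R^D$-valued. It is a solution if every trajectory $x(t)$ of every environment $e$ satisfies the observation identity
\begin{equation}\label{eq:obs}
\tfrac{d}{dt}\,h(x(t))=\tilde m_e\big(h(x(t))\big).
\end{equation}
We write $a=h\circ g$ for the map from the true state to the $D$ learned features.
\end{definition}

Identity \eqref{eq:obs} says that the latent prediction error is zero. It involves no reconstruction. We do not assume that $h$ is injective, or even measurable. The choice $\cT=\{[D]\}$ places no structure on the predictor. The true encoder $g^{-1}$ gives a solution with $D=d$ and $\cT=\cS$.

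\subsection{Identifying encoders in controllable environments}

Some mechanisms are too special to be identified. A linear mechanism, for instance, is a sum of functions of one variable in every linear coordinate system. We exclude such cases by forbidding algebraic coincidences among the derivatives of the interactions.

\begin{assumption}\label{as:gen}
\textbf{Generic interactions.} For a dense set of $z\in\cZ$, the numbers $\partial^\alpha u_k(z_{S_k})$, over all $k$ and all multi-indices $\alpha$ supported in $S_k$, are algebraically independent over the field generated by the values and partial derivatives of the $b_e$ at $z$.
\end{assumption}

\begin{assumption}\label{as:con}
\textbf{Controllability.} The vector fields $m_e$ and their iterated Lie brackets span $\R^d$ at every point of $\cZ$.
\end{assumption}

Assumption~\ref{as:con} is the usual rank condition of nonlinear control. In Section~\ref{sec:one} we show that both assumptions hold with probability one for random interactions and a single intervention.

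When $a$ is smooth, let $E_S=\operatorname{span}\{dz_j:j\in S\}$ and $\tilde E_T(z)=\operatorname{span}\{da_l(z):l\in T\}$. We say that module $T$ \emph{reads} $S$ at $z$ if $E_S\subseteq\tilde E_T(z)$. If this holds on an open set where $a_T$ has constant rank, then $z_S$ is locally a smooth function of the module's inputs $a_T$.

\begin{theorem}\label{thm:read}
Let the data follow \eqref{eq:dgp}, and let Assumptions~\ref{as:gen} and~\ref{as:con} hold. For every solution, $a$ is smooth and has constant rank. Moreover, there is an open dense set $\Omega\subseteq\cZ$ such that for every $z\in\Omega$ and every interaction $k$,
\[
\partial_{i_k}a(z)\neq0\quad\Longrightarrow\quad\text{some module $T\in\cT$ reads $S_k$ at $z$.}
\]
\end{theorem}

The proof is in Sections~\ref{app:smooth}--\ref{app:read}. The intuition is as follows. Add a small, rapidly oscillating ripple to $u_k$. Since the solution rests on no coincidence, it can be adjusted to first order to fit the new mechanisms. A module that does not read $S_k$ cannot reproduce the ripple, so the encoder has to absorb it. With one mechanism this is possible: the encoder integrates the ripple along trajectories. Under controllability, the same correction would have to integrate the ripple in two independent directions at once, which is impossible.

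We now use the theorem to identify the encoder. The \emph{profile} of a family of sets is the list of their sizes in non-increasing order, padded with zeros. We compare profiles lexicographically. Equivalently, we compare $\sum_{T\in\cT}R^{|T|}$ for large $R$, which is the number of entries needed to tabulate the modules at resolution $R$. Define
\[
C(i)=\bigcap\{S\in\cS:i\in S\},
\]
with $C(i)=[d]$ if no $S$ contains $i$. These are the variables that accompany $i$ in every group.

\begin{theorem}\label{thm:id}
Let the data follow \eqref{eq:dgp}, let Assumptions~\ref{as:gen} and~\ref{as:con} hold, and let the interaction graph be strongly connected. Every solution with a non-constant encoder has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The map $a$ is a smooth immersion. In particular $D\ge d$.
\item The profile of $\cT$ is at least that of $\cS$.
\item Suppose that $D=d$. Suppose also that either the two profiles are equal, or all sets in $\cS$ have the same size $r$ and all modules have size at most $r$. Then there is a permutation $\pi$ of $[d]$ such that $\pi(S)\in\cT$ for all $S\in\cS$, and for all $i$ the feature $a_{\pi(i)}$ is a function of $z_{C(i)}$ alone on all of $\cZ$.
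\end{enumerate}
Conversely, if $j\in C(i)\setminus\{i\}$, then replacing $z_i$ by $z_i+z_j$ gives a solution with $D=d$ and $\cT=\cS$. Hence the solutions in (iii) all identify $g^{-1}$ up to permutation and elementwise diffeomorphisms if and only if $C(i)=\{i\}$ for every $i$.
\end{theorem}

\begin{proof}
(i) Since $a$ is non-constant and has constant rank, its Jacobian vanishes nowhere. Fix $z\in\Omega$ and let $J=\{i:\partial_ia(z)\ne0\}$, which is nonempty. If $i\in J$ and $j\to i$, then by Theorem~\ref{thm:read} the form $dz_j$ is a linear combination of the $da_l(z)$. Evaluating on $\partial_j$ shows that $j\in J$. By strong connectivity $J=[d]$. Every $j$ has an outgoing edge, so every $dz_j$ is such a combination. Thus $a$ has rank $d$ at $z$, and therefore everywhere.

(ii) Fix $z\in\Omega$. By (i) and Theorem~\ref{thm:read}, every $S\in\cS$ is read at $z$. Suppose that the profile of $\cT$ is at most that of $\cS$. List $\cS$ as $S^1,S^2,\dots$ by non-increasing size. We construct distinct modules $T^1,T^2,\dots$ with
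\begin{equation}\label{eq:match}
|T^p|=|S^p|,\qquad \tilde E_{T^p}(z)=E_{S^p}.
\end{equation}
Suppose $T^1,\dots,T^{p-1}$ have been found. Deleting sets of equal sizes from two families preserves the comparison of their profiles, so all remaining modules have size at most $|S^p|$. No $T^q$ with $q<p$ reads $S^p$, because $S^p\not\subseteq S^q$. So a remaining module $T^p$ reads $S^p$, and comparing dimensions gives \eqref{eq:match}. Once $\cS$ is exhausted, the comparison shows that no module remains. Hence the profiles are equal.

(iii) Under either hypothesis, for every $S\in\cS$ and $z\in\Omega$ there is a module with $\tilde E_T(z)=E_S$. This is \eqref{eq:match} in the first case and a dimension count in the second. Since $da_1,\dots,da_d$ form a basis at every point, the sets $\{z:\tilde E_T(z)=E_S\}$, $T\in\cT$, are closed and pairwise disjoint. Their union contains $\Omega$, so it is $\cZ$. As $\cZ$ is connected, one module $T(S)$ works everywhere.

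Intersecting these subspaces gives $|\bigcap_{S\in\cS'}S|=|\bigcap_{S\in\cS'}T(S)|$ for each nonempty $\cS'\subseteq\cS$. By inclusion--exclusion, corresponding cells of the Venn diagrams of the sets $S$ and of the sets $T(S)$ have equal sizes. So some permutation satisfies $\pi(S)=T(S)$ for all $S$. Then $da_{\pi(i)}\in\bigcap_{S\ni i}E_S=E_{C(i)}$ everywhere. Since $\cZ$ is a product of intervals, $a_{\pi(i)}$ is a function of $z_{C(i)}$. If $C(i)=\{i\}$, its derivative never vanishes, so it is a diffeomorphism between intervals.

For the converse, every $S\in\cS$ that contains $i$ also contains $j$. So after the replacement, each $z_S$ is a linear function of $a_S$. The Jacobian of $a$ is constant, so the transformed mechanisms are sums of functions of the $a_S$.
\end{proof}

The true model attains both lower bounds in (i) and (ii). A learner that selects, among non-constant solutions, the smallest profile and then the fewest features therefore lands in case (iii), without knowing $d$ or $\cS$. When all groups have a known size $r$, no selection is needed: the learner can use every $r$-subset of its $d$ features as a module.

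Part (i) needs no modularity in the learned model. It says that the only way for latent prediction to lose a direction of the state is to lose all of them. The proofs of (ii) and (iii) used only that $a$ is a smooth immersion and that every $S\in\cS$ is read at each point of a dense set. So if invertibility is assumed, as is customary, they hold for any interaction graph. We reuse them in this form in Sections~\ref{sec:stoch} and~\ref{sec:existing}.

\subsection{Identifying encoders from one intervention}\label{sec:one}

Consider two environments that share every interaction and differ in the equation of one variable, which we label $1$:
\begin{equation}\label{eq:push}
m_0=\sum_ku_k(z_{S_k})\,\partial_{i_k},\qquad m_1=m_0+c\,\partial_1 .
\end{equation}
Here $c$ is a fixed smooth, nowhere vanishing function of $z_S$ for some $S\in\cS$. A nonzero constant is allowed. The learner knows neither $c$ nor which variable it acts on.

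\begin{theorem}\label{thm:one}
Let the mechanisms follow \eqref{eq:push}, and suppose that every variable can be reached from variable $1$ in the interaction graph.
\begin{enumerate}[label=(\alph*)]
\item Let $u_k=u_k^0+\varepsilon\gamma_k$, where the $u_k^0$ are arbitrary smooth functions, $\varepsilon\ne0$, and the $\gamma_k$ are independent centered Gaussian processes with kernel $\exp(-\|y-y'\|^2/2)$. Then Assumptions~\ref{as:gen} and~\ref{as:con} hold almost surely.
\item For all $d$ and $D_0$ there is $n_0(d,D_0)$ with the following property. For each $n\ge n_0$ and Lebesgue almost every choice of polynomials $u_k$ of degree at most $n$, Assumption~\ref{as:con} holds, and Theorems~\ref{thm:read} and~\ref{thm:id} hold without Assumption~\ref{as:gen} for all solutions with $D\le D_0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:one}. By (a), an arbitrarily small random perturbation of any system with this graph satisfies our assumptions. By (b), the conclusions do not depend on the mechanisms having infinitely many parameters. Taking $r=2$ in Theorem~\ref{thm:id} gives the example from the introduction.

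\begin{corollary}
Take a connected simple graph on $[d]$ with all degrees at least two, and let
\[
\dot z_i=\sum_{j\sim i}u_{ij}(z_i,z_j)+e\cdot\mathbf 1\{i=1\},\qquad e\in\{0,1\},
\]
with the $u_{ij}$ drawn as in Theorem~\ref{thm:one}(a). Almost surely, every solution with a non-constant encoder, $d$ features and modules of size at most two identifies $g^{-1}$ up to permutation and elementwise diffeomorphisms.
\end{corollary}

\paragraph{The intervention is necessary}
Suppose that only $m_0$ is observed. Near any point where $m_0\ne0$, the flow-box theorem gives coordinates $y$ in which the mechanism is the constant $(1,0,\dots,0)$. This is a local solution with one module of size one, and $y_2,\dots,y_d$ can be mixed by any diffeomorphism. The failure is global if $\cZ=\R^d$, the field $m_0$ is bounded, and its first component is bounded below by a positive constant. In that case every trajectory crosses $\{z_1=0\}$ exactly once and transversally, so the flow box covers $\R^d$. Genericity of the interactions does not help.

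\paragraph{The intervention must reach the interactions}
Let $A$ be the set of variables that cannot be reached from variable $1$. Then $z_A$ obeys the same autonomous equation in both environments. Near a point where its velocity is nonzero, the flow-box coordinates of $z_A$ form a solution with one module of size one. This solution depends on every variable in $A$ and reads no $S_k$. So the conclusion of Theorem~\ref{thm:read} fails there for every interaction with target in $A$.

\section{Stochastic mechanisms with dependent noise}\label{sec:stoch}

Noise is not needed for identification, but the same method allows for it. Let
\[
dZ_t=m_e(Z_t)\,dt+\sigma_e(Z_t)\,dW_t,\qquad X_t=g(Z_t),
\]
with $m_e$ as in \eqref{eq:dgp}. We assume only that $\Sigma_e=\sigma_e\sigma_e^{\mathsf T}$ is smooth with positive diagonal entries. The noise may be correlated, singular and state dependent. Let $L_e=m_e\cdot\nabla+\frac12\sum_{j,l}(\Sigma_e)_{jl}\partial_j\partial_l$, and let $\mathsf J_a$ be the Jacobian of $a$. By It\^o's formula, a model has the correct drift and covariance when, respectively,
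\begin{align}
L_ea&=\tilde m_e\circ a,\label{eq:drift}\\
\mathsf J_a\Sigma_e\mathsf J_a^{\mathsf T}&=\tilde\Sigma_e\circ a.\label{eq:cov}
\end{align}

\begin{theorem}\label{thm:stoch}
Let Assumption~\ref{as:gen} hold, with the values and derivatives of the $\Sigma_e$ added to the base field. Let $a$ be a smooth local diffeomorphism that satisfies \eqref{eq:drift}, where the $\tilde m_e$ have modules $\cT$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item each interaction is inactive in at least one environment; or
\item there is only one environment, and \eqref{eq:cov} holds with $\tilde\Sigma$ a sum of smooth matrix-valued functions of the $y_T$, $T\in\cT$.
\end{enumerate}
Then conclusions (ii) and (iii) of Theorem~\ref{thm:id} hold.
\end{theorem}

The proof is in Section~\ref{app:stoch}. Case (a) covers two environments that have the same groups and independently drawn interaction functions. The learner then only has to predict the mean motion. Case (b) shows that noise can replace the intervention when its covariance is modular too, as every constant covariance matrix is.

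\section{A modular perspective on existing results}\label{sec:existing}

The closest earlier idea is mechanism sparsity. \citet{lachapelle2026} identify a discrete-time latent process by minimizing the number of edges in its learned dependency graph. They require a transition density of full support whose components are independent given the past. Their criterion for complete disentanglement also involves intersections of parent sets, and our condition $C(i)=\{i\}$ is an analogue of it. Our method gives a counterpart of their result with no noise at all. Let $s_t$ be an observed scalar action ranging over an open interval, and let
\[
z_{t+1}=m(z_t,s_t)\in\cZ,\qquad m(z,s)=b(z,s)+\sum_ku_k(z_{S_k},s)\,\partial_{i_k},
\]
with $b$ and the $u_k$ smooth.

\begin{theorem}\label{thm:disc}
Let Assumption~\ref{as:gen} hold in the variables $(z,s)$, and let the Jacobian of $m$ in $z$ be invertible on a dense set. Let $a$ be a smooth local diffeomorphism with $a(m(z,s))=\sum_{T\in\cT}f_T(a_T(z),s)$ for smooth $f_T$. Then conclusions (ii) and (iii) of Theorem~\ref{thm:id} hold.
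\end{theorem}

The proof is in Section~\ref{app:disc}. Note that we minimize the profile rather than the number of edges. For deterministic mechanisms the choice matters, as the next example shows.

\paragraph{Counting edges can select the wrong variables}
Take \eqref{eq:push} for the cycle $\dot z_i=u_i(z_{i-1},z_i)$, with indices modulo $d\ge3$. Its dependency graph has $2d$ edges, counting loops. Set $y_1=z_d$, and let $y_{j+1}$ be the derivative of $y_j$ along $m_0$. Then $y_j$ depends only on $z_{d-j+1},\dots,z_d$, and $y_1,\dots,y_d$ are local coordinates wherever all $\partial_{i-1}u_i$ are nonzero. In both environments $\dot y_j=y_{j+1}$ for $j<d$. These entangled coordinates thus have at most $(d-1)+d<2d$ edges, so an edge count prefers them to the truth. The profile identifies every variable of this system, because $C(i)=\{i\}$.

\section{Related works}\label{sec:related}

\begin{table}[t]
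\centering\small
\begin{tabular}{p{0.27\textwidth}p{0.35\textwidth}p{0.28\textwidth}}
\toprule
\textbf{Approach}&\textbf{Latent model}&\textbf{Variation used}\\
\midrule
\citet{ahuja2021}&Unknown affine mechanism&$d+1$ offsets\\
\citet{ahuja2022}&Sparse additive perturbations&Perturbations spanning $\R^d$\\
\citet{kugelgen2023}&Nonparametric acyclic causal model&Two perfect interventions per variable\\
\citet{cao2026}&Nonparametric acyclic causal model, paired samples&$\lceil\log_2(d+1)\rceil$ multi-variable interventions\\
\citet{lachapelle2026}&Sparse, conditionally independent transitions&Transition noise, optionally actions\\
\citet{wang2026}&Diffusion with a shared drift&Two noise regimes\\
This paper&Deterministic, modular, generic&One intervention on one variable\\
\bottomrule
\end{tabular}
\caption{Identification results with nonlinear observations and unknown mechanisms. The rows use different kinds of data, so none formally contains another.}\label{tab}
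\end{table}

Nonlinear ICA identifies latent variables that are independent processes, or are independent given side information \citep{hyvarinen2017,khemakhem2020}. Causal representation learning allows dependent variables. Its general nonparametric results typically intervene on all of them (Table~\ref{tab}). \citet{cao2026} show that logarithmically many environments are necessary in their static setting. We can use fewer because trajectories carry the effect of an intervention through the network. \citet{li2024} permit instantaneous dependence in time series, under sparsity and variability conditions on transition densities. \citet{wang2026} also need only two environments, and their signal is a change in the noise. Arguments based on densities or covariances do not apply to deterministic systems.

\textbf{Latent world models.} Joint learning of coordinates and differential equations is well developed in practice \citep{champion2019,schmidt2026}. \citet{laiz2026} require a faithful world model both to predict its own state and to retain the true state. Theorem~\ref{thm:id}(i) gives conditions under which the first requirement implies a local form of the second. \citet{klindt2026} prove linear identifiability without a decoder for Gaussian latent variables.

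\textbf{Control and algebra.} That a graph generically determines controllability is due to \citet{lin1974} for linear systems. \citet{joly2012} proved generic observability from one node for strongly connected nonlinear networks. \citet{saleh2026} studies the identification of linear stochastic dynamics from one intervention per component. In these works the coordinates are given. Our smoothness argument resembles the uniqueness theory of minimal realizations \citep{sussmann1977}. Using algebraic relations among derivatives to rule out superpositions goes back to work on Hilbert's thirteenth problem \citep{ostrowski1920}. We linearize with field derivations, a standard device of differential algebra \citep[see e.g.][]{ax1971}, and Lemma~\ref{lem:transfer} is an elementary form of algebraic microlocalization \citep{essen1986}. To our knowledge, Theorem~\ref{thm:read} and its consequences are new.

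\section{Discussion and limitations}\label{sec:disc}

We have shown that a representation and a nonparametric mechanism can be identified together, without noise or independence. Latent prediction is a sufficient loss, local invertibility follows from avoiding a constant encoder, and one intervention is enough.

Several limitations remain. First, the theorems concern exact solutions on an open set of states. They give no sample complexity and no optimization guarantee, and we expect variables far from the intervention to be harder to estimate. Second, both the true and the learned mechanisms must be smooth, which excludes hard collisions. Third, genericity says nothing about a particular closed-form law, and our proof gives no explicit value for the degree $n_0$ in Theorem~\ref{thm:one}. Finally, the one-intervention theorem uses continuous time, whereas \citet{ahuja2021} work in discrete time. Its direct discrete analogue is false. If $z_{t+1}=m(z_t)+s_t\partial_1$ with $m$ a modular diffeomorphism, then $y_t=m(z_t)$ obeys $y_{t+1}=m(y_t+s_t\partial_1)$, which has the same modules. Theorem~\ref{thm:disc} avoids this example because there the action modulates every interaction. We do not know whether such shifts in time are the only further ambiguity when it does not.

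\appendix
\section{Appendix}

We regard a vector field $X$ as a first-order operator, so that $Xa=\mathsf J_aX$. The fields $m_e$ count as brackets of length one.

\subsection{Every solution is smooth}\label{app:smooth}

\textbf{Result 1 (Chow--Rashevskii and Krener; \citealp[Chapters 5 and 8]{agrachev2004}).} Let smooth vector fields $m_e$, with local flows $\varphi_e^t$, satisfy Assumption~\ref{as:con} on a connected open set $\cZ$. Then any two points are joined by a finite composition of flows, with times of either sign. Also, for any $z_*$ there are $e_1,\dots,e_d$ such that $\Phi(t)=\varphi_{e_d}^{t_d}\circ\dots\circ\varphi_{e_1}^{t_1}(z_*)$ is a local diffeomorphism at some $t\in\R^d$.

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{as:con}, the map $a$ of any solution is smooth, has constant rank, and satisfies $m_ea=\tilde m_e\circ a$.
\end{lemma}

\begin{proof}
Let $\psi_e^t$ be the local flow of $\tilde m_e$. By \eqref{eq:obs} and uniqueness for differential equations, $a(\varphi_e^t(z))=\psi_e^t(a(z))$ whenever the left side is defined. Hence
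\[
a(\Phi(t))=\psi_{e_d}^{t_d}\circ\dots\circ\psi_{e_1}^{t_1}(a(z_*))
\]
is smooth in $t$, and so $a$ is smooth near some point $z'$. Given $z$, choose a composition of flows $\varphi$ with $\varphi(z)=z'$, and let $\psi$ be the corresponding composition of learned flows. Both are diffeomorphisms between open sets, and $a=\psi^{-1}\circ a\circ\varphi$ near $z$. Thus $a$ is smooth near $z$ and has the same rank at $z$ as at $z'$. The last claim is the chain rule applied to \eqref{eq:obs}.
\end{proof}

\subsection{Algebraic tools}\label{app:tools}

Let $\F$ be a field of characteristic zero, and let $K$ be the fraction field of the ring $\F[[z]]$ of formal power series in $z_1,\dots,z_d$. Let $\cD$ be the ring of differential operators $\sum_\alpha A_\alpha\partial^\alpha$ with $A_\alpha\in K$, filtered by order. Its associated graded ring is the ring of principal symbols $K[\zeta_1,\dots,\zeta_d]$, which is commutative and Noetherian. We use the following standard fact about such filtered rings.

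\medskip\noindent
\textbf{Result 2 (Characteristic varieties; \citealp[Appendix D]{hotta2008}).} The ring $\cD$ is Noetherian. Let $M$ be a left $\cD$-module with finitely many generators $x_j$, filtered by $M_n=\sum_j\cD_{\le n}x_j$. The support $\Ch(M)\subseteq\operatorname{Spec}K[\zeta]$ of the graded module $\operatorname{gr}M$ does not depend on the generators. For every submodule $M'$ we have $\Ch(M)=\Ch(M')\cup\Ch(M/M')$.

\paragraph{Negligible elements}
Fix a nonempty $S\subseteq[d]$, and let $\mathfrak p$ be the prime ideal of $K[\zeta]$ generated by the $\zeta_l$ with $l\notin S$. Call $P\in\cD$ \emph{noncharacteristic} if its principal symbol is not in $\mathfrak p$. Products of such operators are noncharacteristic. A vector field is noncharacteristic exactly when one of its components in $S$ is nonzero. Call an element of a $\cD$-module \emph{negligible} if a noncharacteristic operator annihilates it.

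A \emph{noncharacteristic system} is a square matrix of operators $\mathcal L=P\,\mathrm{Id}+R$, where $P$ is noncharacteristic and all entries of $R$ have lower order than $P$.

\begin{lemma}\label{lem:neg}
In any $\cD$-module, the negligible elements form a submodule. If $\mathcal L$ is a noncharacteristic system and all entries of $\mathcal Lx$ are negligible, then so are all entries of $x$.
\end{lemma}

\begin{proof}
For a single element $y$, the module $\operatorname{gr}(\cD y)$ is the quotient of $K[\zeta]$ by the ideal generated by the principal symbols of the annihilators of $y$. So $y$ is negligible if and only if $\mathfrak p\notin\Ch(\cD y)$. By Result 2, the property $\mathfrak p\notin\Ch(M)$ passes to submodules, quotients and finite direct sums. This proves the first claim.

For the second, pass to the quotient by the negligible submodule, where $\mathcal Lx=0$. The principal symbol of $P$ then annihilates $\operatorname{gr}(\sum_j\cD x_j)$, so $\mathfrak p$ is not in its support. Thus each $x_j$ is negligible in the quotient. This means that $P'x_j$ is negligible in the original module for some noncharacteristic $P'$. Then $P''P'x_j=0$ for some noncharacteristic $P''$, so $x_j$ is negligible.
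\end{proof}

We write $x\equiv y$ if all entries of $x-y$ are negligible.

\paragraph{High-frequency expansions}
Let $\mathcal W$ be the space of formal sums $\sum_{n\le n_1}w_n$ over integers $n$ bounded above, where each $w_n\in K(\zeta_S)$ is zero or a homogeneous rational function of degree $n$ in $\zeta_S$. Let $K$ act by multiplication. Let $\partial_l$ act as multiplication by $\zeta_l$ plus differentiation of the coefficients in $K$, with the convention that $\zeta_l=0$ for $l\notin S$. These actions commute and obey the Leibniz rule, so $\mathcal W$ is a $\cD$-module. It describes how operators act on amplitudes that multiply $\exp(\zeta_S\cdot z_S)$. The polynomials $K[\zeta_S]$ form a submodule.

Let $\mathcal L=P\,\mathrm{Id}+R$ be a noncharacteristic system of size $D$. Let $\bar p\ne0$ be the principal symbol of $P$ with $\zeta_l=0$ for $l\notin S$. If a vector in $\mathcal W^D$ has leading term $w$, then its image under $\mathcal L$ has leading term $\bar pw$. So $\mathcal L$ is injective on $\mathcal W^D$. Solving degree by degree from the top shows that it is also surjective.

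\paragraph{Variations}
Let $\F_0\subseteq\F$ be a subfield, and let $u\in\F[[z_S]]$ have coefficients that are algebraically independent over $\F_0$. Let $\Delta$ be the set of derivations $\delta:\F\to\F$ that vanish on $\F_0$. Each acts on power series coefficientwise. This action commutes with the $\partial_l$ and obeys the product rule. For series $a$ without constant terms it also obeys
\begin{equation}\label{eq:chain}
\delta(f\circ a)=(\delta f)\circ a+(\mathsf J_f\circ a)\,\delta a .
\end{equation}
Let $\mathcal V$ be the $\cD$-module of all functions $\Delta\to K$, with operators acting on values. Treating $\delta$ as the variable, we regard expressions such as $\delta a_l$ as elements of $\mathcal V$. Put $U=\delta u\in\mathcal V$. We claim that for all $A\in\cD$,
\begin{equation}\label{eq:free}
AU=0\text{ in }\mathcal V\quad\Longrightarrow\quad A1=0\text{ in }\mathcal W.
\end{equation}
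Indeed, extend the coefficients of $u$ to a transcendence basis of $\F$ over $\F_0$. In characteristic zero, any assignment of values on this basis extends to a derivation in $\Delta$. So $\delta u$ ranges over all of $\F[[z_S]]$, and $AU=0$ says that $A$ annihilates every such series. Testing on monomials of increasing degree gives $A_\alpha=0$ for all $\alpha$ supported in $S$. Since $A1$ is the sum of $A_\alpha\zeta^\alpha$ over these $\alpha$, the claim follows.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}[label=(\alph*)]
\item If $v\in K$ and $vU$ is negligible, then $v=0$.
\item Let $\mathcal L$ be a noncharacteristic system, and let $\xi\in\mathcal V^D$ and $v\in K^D$ satisfy $\mathcal L\xi+vU\equiv0$. Let $\hat\xi\in\mathcal W^D$ be the unique solution of $\mathcal L\hat\xi+v=0$. Then for all $A_0,\dots,A_D\in\cD$,
\[
A_0U+\sum_{j=1}^DA_j\xi_j\equiv0\quad\Longrightarrow\quad A_01+\sum_{j=1}^DA_j\hat\xi_j=0.
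\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $P(vU)=0$ with $P$ noncharacteristic, then $P(v1)=0$ in $\mathcal W$ by \eqref{eq:free}. Since $P$ is injective on $\mathcal W$, we get $v=0$.

(b) Work in the module $Q=(\mathcal V\oplus\mathcal W)/\cD(U,1)$, and let $x_j$ be the class of $(\xi_j,\hat\xi_j)$. Each entry of $\mathcal Lx$ is the class of a pair whose first member is negligible and whose second is zero. By Lemma~\ref{lem:neg}, each $x_j$ is negligible in $Q$.

Suppose that $\nu=A_0U+\sum_jA_j\xi_j$ is negligible, and let $\rho=A_01+\sum_jA_j\hat\xi_j$. Then
\[
(0,\rho)=A_0(U,1)+\sum_jA_j(\xi_j,\hat\xi_j)-(\nu,0)
\]
has negligible class in $Q$. So $(0,P\rho)=(AU,A1)$ for some noncharacteristic $P$ and some $A\in\cD$. By \eqref{eq:free}, $P\rho=0$, and hence $\rho=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:read}}\label{app:read}

We first prove a version for formal power series. It concerns one interaction, with all the others absorbed into the background.

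\begin{proposition}\label{prop:formal}
Let $m_e=b_e+\chi_eu\,\partial_i$ be vector fields with coefficients in $\F[[z]]$, where $u\in\F[[z_S]]$ and the $\chi_e\in\{0,1\}$ are not all zero. Let $a\in\F[[z]]^D$ satisfy $a(0)=0$. Suppose that:
\begin{enumerate}[label=(F\arabic*)]
\item the coefficients of $u$ are algebraically independent over the field $\F_0$ generated by the coefficients of the $b_e$;
\item two iterated brackets of the $m_e$ have linearly independent $S$-components at $0$;
\item $m_ea=\sum_{T\in\cT}f_{e,T}(a_T)$ for all $e$, where the $f_{e,T}$ are vectors of formal power series;
\item for each $T\in\cT$ there is a vector field $X_T$ with coefficients in $\F[[z]]$, whose $S$-component is nonzero at $0$, such that $X_Ta_T=0$.
\end{enumerate}
Then $\partial_ia=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: linearization.} Put $\xi=\delta a\in\mathcal V^D$. Let $B_e$ be the Jacobian of $\sum_Tf_{e,T}$, composed with $a$, and let $\mathcal L_e=m_e\,\mathrm{Id}-B_e$. Apply $\delta$ to (F3). Since $\delta b_e=0$, the product rule and \eqref{eq:chain} give
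\[
\mathcal L_e\xi+\chi_e(\partial_ia)\,U=\sum_{T\in\cT}(\delta f_{e,T})\circ a_T .
\]
For every $\delta$, the term indexed by $T$ is a series in $a_T$, so the noncharacteristic operator $X_T$ annihilates it. Therefore
\begin{equation}\label{eq:lin}
\mathcal L_e\xi+\chi_e(\partial_ia)\,U\equiv0\qquad\text{for all }e.
\end{equation}

\emph{Step 2: passage to $\mathcal W$.} If all $m_e$ had identically zero $S$-components, so would all their brackets, contrary to (F2). So $\mathcal L_{e_0}$ is a noncharacteristic system for some $e_0$. Apply Lemma~\ref{lem:transfer}(b) with this system to every row of \eqref{eq:lin}. We obtain a single $\hat\xi\in\mathcal W^D$ such that
\begin{equation}\label{eq:hat}
\mathcal L_e\hat\xi=-\chi_e\,\partial_ia\qquad\text{for all }e.
\end{equation}

\emph{Step 3: brackets.} Consider operators $X\,\mathrm{Id}-B$, where $X$ is a vector field and $B$ is a matrix over $K$. They preserve $K[\zeta_S]^D$. The commutator of two of them has the same form, and its vector field is the bracket of theirs. If two of them send $\hat\xi$ into $K[\zeta_S]^D$, then so does their commutator. By \eqref{eq:hat} and induction, for every iterated bracket $X$ of the $m_e$ there is a matrix $B_X$ such that
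\begin{equation}\label{eq:poly}
(X\,\mathrm{Id}-B_X)\,\hat\xi\in K[\zeta_S]^D.
\end{equation}

\emph{Step 4: the leading term.} Suppose that $\hat\xi\ne0$, and let $w\neq 0$ be its leading term, of degree $n$. Put $\lambda_X=\sum_{l\in S}X_l\zeta_l$. The part of \eqref{eq:poly} of degree $n+1$ is $\lambda_Xw$, so $\lambda_Xw$ has polynomial entries. By (F2), two of the linear forms $\lambda_X$ are linearly independent over $K$, and hence coprime in $K[\zeta_S]$. The reduced denominator of each entry of $w$ divides both. So $w$ is polynomial, and $n\ge0$. But then $\mathcal L_{e_0}\hat\xi$ has a nonzero term of degree $n+1\ge1$, while the right side of \eqref{eq:hat} lies in degree $0$. This contradiction shows that $\hat\xi=0$. Now \eqref{eq:hat}, for an $e$ with $\chi_e=1$, gives $\partial_ia=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:read}]
Lemma~\ref{lem:smooth} gives the first claim. Let $\Omega$ be the set of points near which all the maps $a_T$ and $(a_T,z_{S_k})$ have constant rank. It is open and dense, because ranks are bounded and lower semicontinuous. Module $T$ reads $S_k$ exactly when these two ranks agree. So reading is a locally constant property on $\Omega$.

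Suppose that at some point of $\Omega$ we have $\partial_{i_k}a\ne0$ and no module reads $S_k$. The same is then true at a nearby point $z_0\in\Omega$ from the dense set in Assumption~\ref{as:gen}. For each $T$, some vector in $\ker\mathsf J_{a_T}(z_0)$ has a nonzero $S_k$-component. Since the rank is locally constant, this vector extends to a smooth local vector field $X_T$ with $X_Ta_T=0$.

Take Taylor series at $z_0$, expand the $f_{e,T}$ at $a_T(z_0)$, and subtract $a(z_0)$ from $a$. Taylor expansion respects products, derivatives and composition, whether or not the series converge. Set $\F=\R$, $u=u_k$, $S=S_k$ and $i=i_k$, and absorb the other interactions into $b_e$. Assumption~\ref{as:gen} gives (F1). Assumption~\ref{as:con} and $|S_k|\ge2$ give (F2). Lemma~\ref{lem:smooth} gives (F3), and the fields $X_T$ give (F4). By Proposition~\ref{prop:formal}, $\partial_{i_k}a(z_0)=0$, a contradiction.
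\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

\begin{proof}[Proof of (a)]
Realize the Gaussian processes as
\[
\gamma_k(y)=\exp(-\|y\|^2/2)\sum_\alpha\omega_{k,\alpha}\,\frac{y^\alpha}{\sqrt{\alpha!}},
\]
with independent standard normal $\omega_{k,\alpha}$. These series are almost surely entire. Fix $n$, and condition on the coefficients with $|\alpha|>n$. Let $\omega$ be the vector of the remaining coefficients. At every $z$, the map from $\omega$ to the derivatives of the $u_k$ of order at most $n$ is an affine bijection. This is because a polynomial of degree at most $n$ is freely specified by these derivatives, and multiplication by a nonvanishing function acts invertibly on them.

\emph{Genericity.} At a fixed $z$, any finite set of derivatives therefore has a joint density. The field generated by the derivatives of $c$ at $z$ is countable. Each of the countably many nonzero polynomials over this field vanishes at the derivatives with probability zero. A union over the rational points of $\cZ$ gives Assumption~\ref{as:gen}.

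\emph{Controllability.} For each $j$ with a nonempty set $\mathrm{ch}(j)$ of children, define the matrix
\[
H_j(z)=\big(\partial_j^p\,m_{0,l}(z)\big)_{1\le p\le2d,\ l\in\mathrm{ch}(j)}.
\]
Take $n=2d$ above. For each $z$, the affine map $\omega\mapsto H_j(z)$ is surjective, so $(z,\omega)\mapsto H_j(z)$ is a submersion. The matrices without full column rank form a finite union of manifolds of codimension at least $2d-|\mathrm{ch}(j)|+1\ge d+1$. Their preimage thus has dimension less than that of the space of $\omega$, and its projection to that space is a null set. So almost surely every $H_j(z)$ has full column rank at every $z$.

Let $\mathfrak M_\ell$ be the set of vector fields that are locally combinations, with smooth coefficients, of brackets of $m_0,m_1$ of length at most $\ell$. Then $[\mathfrak M_\ell,\mathfrak M_{\ell'}]\subseteq\mathfrak M_{\ell+\ell'}$, and $\partial_1=(m_1-m_0)/c\in\mathfrak M_1$. Suppose that $\partial_j\in\mathfrak M_\ell$. Bracketing $m_0$ with $\partial_j$ repeatedly gives $\partial_j^pm_0\in\mathfrak M_{2d\ell+1}$ for $1\le p\le2d$. These fields have no components outside $\mathrm{ch}(j)$, and their components in $\mathrm{ch}(j)$ are the rows of $H_j$. Hence $\partial_l\in\mathfrak M_{2d\ell+1}$ for every child $l$ of $j$. Every variable is reached from variable $1$ in fewer than $d$ steps. So Assumption~\ref{as:con} holds, with brackets whose length is bounded in terms of $d$ alone.
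\end{proof}

\begin{proof}[Proof of (b)]
For $n\ge2d$, the controllability argument applies unchanged, with $\omega$ the polynomial coefficients. The genericity argument shows that, for almost every $\omega$, the derivatives of order at most $n$ are algebraically independent over the base field at every rational point. It remains to show that Proposition~\ref{prop:formal} needs (F1) only up to a bounded order in order to conclude that $\partial_ia(0)=0$.

Fix $d,D,S,i,\cT$, two environments with $\chi_0=\chi_1=1$, and the two bracket expressions in (F2). Use the first-order language of rings, with a constant symbol for each coefficient of $u$, $b_e$, $a$, $f_{e,T}$ and $X_T$. The axioms for fields of characteristic zero, conditions (F2)--(F4), and the condition $\partial_ia(0)\ne0$ form a set of sentences in this language. So does (F1). It consists of the sentences
\[
\sum_\mu p_\mu\,\mu=0\ \Longrightarrow\ \bigwedge_\mu\,(p_\mu=0),
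\]
where $\mu$ runs over finitely many distinct monomials in the coefficients of $u$, and the $p_\mu$ are integer polynomials in the coefficients of the $b_e$.

Proposition~\ref{prop:formal} holds over every field of characteristic zero, so these sentences have no model. By the compactness theorem, some finite subset has no model. That subset uses (F1) only for coefficients of $u$ up to some finite order. Since bracket lengths are bounded in terms of $d$, there are finitely many choices of the fixed data with $D\le D_0$. Let $n_0$ be the largest of the resulting orders and $2d$. The proofs of Theorems~\ref{thm:read} and~\ref{thm:id} now apply as written.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stoch}}\label{app:stoch}

\begin{proof}
Define $\Omega$ as in Section~\ref{app:read}. By the remark after Theorem~\ref{thm:id}, it suffices to show that every $S_k$ is read at each point of $\Omega$. Suppose not. As in Section~\ref{app:read}, pass to Taylor series at a generic point where $S=S_k$ is not read, construct the fields $X_T$, and put $u=u_k$, $i=i_k$ and $\xi=\delta a$. Include the coefficients of the $\Sigma_e$ in $\F_0$. Applying $\delta$ to \eqref{eq:drift} gives
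\begin{equation}\label{eq:linstoch}
(L_e\,\mathrm{Id}-B_e)\,\xi+\chi_e(\partial_ia)\,U\equiv0 ,
\end{equation}
with $B_e=\mathsf J_{\tilde m_e}\circ a$. Each system $L_e\,\mathrm{Id}-B_e$ is noncharacteristic, because $\Sigma_e$ has nonzero diagonal entries. Also $\partial_ia\ne0$, because $a$ is a local diffeomorphism.

(a) Taking $e$ with $\chi_e=0$ and using Lemma~\ref{lem:neg}, we get $\xi\equiv0$. Taking $e$ with $\chi_e=1$, we then get $(\partial_ia)U\equiv0$. This contradicts Lemma~\ref{lem:transfer}(a).

(b) Drop the index $e$. Let $\hat\xi\in\mathcal W^d$ solve $(L\,\mathrm{Id}-B)\hat\xi=-\partial_ia$. It is nonzero, so it has a leading term $w\ne0$, of some degree $n$. Apply $\delta$ to \eqref{eq:cov}. The variations of the modules of $\tilde\Sigma$ are annihilated by the $X_T$, so
\[
\mathsf J_\xi\Sigma\mathsf J_a^{\mathsf T}+\mathsf J_a\Sigma\mathsf J_\xi^{\mathsf T}-\sum_l\big((\partial_l\tilde\Sigma)\circ a\big)\,\xi_l\equiv0 .
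\]
By Lemma~\ref{lem:transfer}(b), $\hat\xi$ satisfies this equation exactly. The part of degree $n+1$ reads $wv^{\mathsf T}+vw^{\mathsf T}=0$, where $v=\mathsf J_a\Sigma\zeta$ and $\zeta_l=0$ for $l\notin S$. We have $v\ne0$, because $\mathsf J_a$ is invertible and $\Sigma_{ll}\ne0$ for $l\in S$. Choose $j$ with $v_j\ne0$. The $(j,j)$ entry gives $w_j=0$, and column $j$ then gives $w=0$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:disc}}\label{app:disc}

\begin{proof}
Again suppose that some $S_k$ is not read at some point of $\Omega$. Choose a generic point $(z_0,s_0)$, with $z_0\in\Omega$, at which $S_k$ is not read and the Jacobian $M$ of $m$ in $z$ is invertible. Use Section~\ref{app:tools} in the $d+1$ variables $(z,s)$, where $S$ consists of $S_k$ and the variable $s$. Take $u=u_k$ and $i=i_k$, and let $\F_0$ be generated by the coefficients of $b$ and of the other interactions.

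Let $a^+$ be the Taylor series of $a$ at $m(z_0,s_0)$. Let $\bar m$ and $\bar a$ be the Taylor series of $m$ at $(z_0,s_0)$ and of $a$ at $z_0$, without their constant terms. Expanding each $f_T$ at $(a_T(z_0),s_0)$, we have $a^+\circ\bar m=\sum_Tf_T(\bar a_T,s)$. Let $U_0$ be the constant term of $U$. Applying $\delta$ gives
\[
(\delta a^+)\circ\bar m+\big((\partial_ia^+)\circ\bar m\big)(U-U_0)=\sum_T(\delta f_T)(\bar a_T,s)+B\,\delta\bar a
\]
for a matrix $B$ over $K$. The operator $\partial_s$ annihilates $U_0$ and $\delta\bar a$. The vector field $\partial_s-(M^{-1}\partial_sm)\cdot\nabla_z$ annihilates $\bar m$, and hence $(\delta a^+)\circ\bar m$. The field $X_T$ from Section~\ref{app:read} annihilates $(\delta f_T)(\bar a_T,s)$. All these operators are noncharacteristic. Therefore $((\partial_ia^+)\circ\bar m)\,U\equiv0$. By Lemma~\ref{lem:transfer}(a), $\partial_ia$ vanishes at $m(z_0,s_0)$. This is impossible for a local diffeomorphism.
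\end{proof}

\end{document}
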